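# A Three-Quarters Law for Stochastic Rounding in Numerical Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) reduces the error of $N$ accumulated roundings from $O(Nu)$ to $O(\sqrt N u)$, where $u$ is the unit roundoff. In time integration, this error still grows as the step is refined, and it can reach order $\sqrt u$.

We show that stratifying the random numbers in time stops the growth at $u^{3/4}$, with no extra storage per variable. First, we prove a probabilistic bound $O(\min(\sqrt N u,u^{3/4}))$ on the round-off contribution in Euler's method and other one-step methods in increment form. It holds on bounded time intervals, without underflow or overflow, for Lipschitz systems whose solution components have piecewise monotone derivatives. This includes all analytic systems. Second, we prove that the order is optimal in the worst case. Already for $y'=f(t)$ with $f$ monotone and Lipschitz, no scheme that carries only $1/u$ states between steps has a root-mean-square error of smaller order.

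**Keywords:** Stochastic rounding, Floating-point arithmetic, Numerical integration, Euler's method, Stratified sampling, Lower bounds.

## I. Introduction

A time integrator adds many small increments to a stored floating-point number. Refining the step reduces the truncation error but increases the number of roundings, and these roundings eventually dominate. The usual remedy is to store a wider state [7], which gives up part of the memory saved by low precision.

Stochastic rounding is an alternative that is increasingly available in hardware [4]. Its errors are mean independent, so they form martingales. This gives $O(\sqrt N u)$ bounds for sums and inner products [2], Horner's algorithm [1] and sum-product algorithms [3]. It also prevents stagnation in time stepping [5, 6].

El Arar, Sohier, de Oliveira Castro and Petit [1] compared rounding modes on the integration of a constant. They observed that the fraction to be rounded away repeats from step to step. For this reason round to nearest (RN) and SR-up-or-down accumulate a bias, while the unbiased mode SR-nearness does not. Their comparison raises a more basic question: *how accurate can an integrator be, given the size of its stored state, and does SR-nearness achieve this accuracy?*

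We determine the optimal worst-case order for monotone Lipschitz integrands and show that SR-nearness misses it once $N\gg u^{-1/2}$. The repetition observed in [1] can be used to cancel errors, and independent random numbers do not use it.

Section II recalls the background, and Section III defines the mode SR-dyadic. It differs from SR-nearness only in the joint distribution of its random numbers.

Section IV contains the first contribution. For nonlinear systems satisfying the hypotheses in the abstract, SR-dyadic has round-off error $O(\min(\sqrt Nu,u^{3/4}))$ with any fixed probability below one, and $O(\min(Nu,\sqrt u))$ almost surely. The proof makes no statistical assumption on rounding errors. It covers changes of exponent, zero crossings, and the feedback of errors into later increments.

Section V contains the second contribution, a matching lower bound. It applies to every number format, rounding rule and one-step method with a given number of states.

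Correlated thresholds have been used before. Wu's dither rounding [8] improves the repeated rounding of a fixed value. Khilar [9] applies low-discrepancy dither to recurrent states and relates the error for a constant increment to the star discrepancy. A similar device is classical in Glimm's method [10]. Our thresholds form random dyadic nets, close to the constructions of Owen [11] and of Ahmed and Wonka [12]. The fourth root in our estimates is the one familiar from stratified sampling of planar regions [13], and one step uses Srinivasan's negative-correlation argument [14]. To our knowledge, the floating-point bound for differential equations, uniform in $N$, and the matching lower bound are new.

## II. Background

### A. Floating-point arithmetic

Let $\mathcal F$ be the set of binary floating-point numbers of precision $p\ge2$, including $0$, and put $u=2^{1-p}$. The exponent range is unbounded, so there is no underflow or overflow. A *binade* is an interval $\pm[2^e,2^{e+1}]$. Its floating-point numbers are the multiples of the spacing $\epsilon=2^eu$ that it contains.

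As in [1], $\lfloor x\rfloor$ and $\lceil x\rceil$ denote the downward and upward roundings of $x$ to $\mathcal F$. We set
$$\theta(x)=\frac{x-\lfloor x\rfloor}{\lceil x\rceil-\lfloor x\rfloor},$$
with $\theta(x)=0$ for $x\in\mathcal F$. The ordinary fractional part is $\{x\}\in[0,1)$. For a finite real sequence, let
$$\|x\|=\max_k|x_k|+\sum_k|x_{k+1}-x_k|.$$
For vectors, $|\cdot|$ is the maximum norm. The letter $C$ denotes absolute constants.

### B. Stochastic arithmetic

Given a *threshold* $\xi\in[0,1)$, define
$$\mathrm{fl}_\xi(x)=\begin{cases}\lceil x\rceil&\text{if }\xi<\theta(x),\\ \lfloor x\rfloor&\text{otherwise.}\end{cases}$$
SR-nearness uses independent uniform thresholds. SR-up-or-down rounds each inexact result in either direction with probability $1/2$.

For fixed $\xi$, the map $\mathrm{fl}_\xi$ is nondecreasing and fixes $\mathcal F$. The same rule applied to the grid $\mathbb Z$ has error
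$$g(\xi,x)=\mathbf 1_{\xi<\{x\}}-\{x\},$$
and $x\mapsto x+g(\xi,x)$ is also nondecreasing. If $s\in\mathcal F$ and $s+a$ lie in one binade of spacing $\epsilon$, then
$$\mathrm{fl}_\xi(s+a)-(s+a)=\epsilon\, g(\xi,a/\epsilon).\tag{1}$$
Thus, inside a binade, the error does not depend on the accumulator. This is the observation behind [1, Section III].

## III. A stratified rounding mode

**Definition 1 (SR-dyadic).** Let $B(q,v)$ be independent fair bits, indexed by integers $q\ge0$ and finite binary words $v$, including the empty word. Write $k=\sum_j k_j2^j$ in binary, and define recursively
$$c_{k,j}=k_j\oplus B\big(k\ \mathrm{div}\ 2^{j+1},\ c_{k,0}\cdots c_{k,j-1}\big),\qquad \xi_k=\sum_{j\ge0}c_{k,j}2^{-j-1}.$$
Here $\oplus$ is addition modulo 2. SR-dyadic rounds the state update at step $k$ with $\mathrm{fl}_{\xi_k}$.

The thresholds do not depend on the data, the precision or the step size. All components of the state share the same $\xi_k$.

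A *block* of length $2^j$ is an index set $\{q2^j,\dots,(q+1)2^j-1\}$. Let $I_j(k)$ be the dyadic interval of length $2^{-j}$ specified by the first $j$ digits of $\xi_k$. Let $\mathbb F_j$ be the $\sigma$-field generated by the bits $B(q,v)$ with $v$ of length less than $j$. It determines all the intervals $I_j(k)$.

**Lemma 1.** For every $j\ge0$:

(a) In a block of length $2^j$, each dyadic subinterval of $[0,1)$ of length $2^{-j}$ occurs exactly once as $I_j(k)$.

(b) In each block of length $2^{j+1}$, pair the indices that have the same $I_j(k)$. The members of a pair have opposite digits $c_{k,j}$. Given $\mathbb F_j$, these digits are fair, and different pairs are independent.

(c) Given $\mathbb F_j$, the threshold $\xi_k$ is uniform on $I_j(k)$.

*Proof.* Statement (a) is trivial for $j=0$. Assume it at level $j$. In a block of length $2^{j+1}$, each interval occurs once with $k_j=0$ and once with $k_j=1$. These two indices read the same bit of $B$, so their next digits are opposite. This proves (a) at level $j+1$.

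Different pairs read different bits. The addresses of these bits are determined by $\mathbb F_j$, and the bits with words of length $j$ are independent of $\mathbb F_j$. This proves (b). Applying (b) at levels $j,j+1,\dots$ gives (c). ∎

We discard the null event on which some $\xi_k$ is a dyadic rational. By (a), for every constant $x$ and every block $Q$,
$$\Big|\sum_{k\in Q}g(\xi_k,x)\Big|\le1.\tag{2}$$
When a constant is integrated inside a binade, a whole block therefore costs no more than a single rounding.

This suggests the exponent $3/4$. For a Lipschitz integrand on $[0,1]$, the increment, measured in units of $u$, changes by about $\ell/(N^2u)$ over $\ell$ steps. A block of length $\ell$ resolves changes of size $1/\ell$, so the increment appears constant up to $\ell\approx N\sqrt u$. There are $u^{-1/2}$ such blocks, and their errors should add up to $u\cdot u^{-1/4}$. The next section proves this.

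## IV. Probabilistic bound

### A. Probabilistic background

We use two standard inequalities [18]. For real $\gamma$ and $0\le P\le1$,
$$\cosh\gamma\le e^{\gamma^2/2},\qquad 1+(e^\gamma-1)P\le e^{\gamma P+\gamma^2/8}.\tag{3}$$
If $P\in\{0,1\}$, the term $\gamma^2/8$ can be omitted. We also use Chernoff's bound: if $\mathbb Ee^{\gamma D}\le e^{\gamma^2r/2}$ for all $\gamma$, then $\mathbb P(|D|>z)\le2e^{-z^2/(2r)}$ for $z>0$.

### B. Uniform grid bound

Fix real numbers $x_k$ and $A>0$. Put
$$r(\ell)=\min\big(\ell,\,3\sqrt{\ell A}\big),\qquad D(Q)=\sum_{k\in Q}g(\xi_k,x_k).$$

**Lemma 2.** Let $Q$ be a block of length $\ell\ge1/A$ on which $(x_k)$ has total variation at most $A$. Then
$$|D(Q)|\le r(\ell),\qquad \mathbb E\,e^{\gamma D(Q)}\le e^{3\gamma^2r(\ell)/8}\quad\text{for all real }\gamma.$$

*Proof.* Fix $J\ge0$ with $2^J\le\ell$, and put $r_J=2^JA+2\ell\,2^{-J}$. Divide $Q$ into sub-blocks of length $2^J$. On each of them, the $x_k$ span an interval of some length $w$, and these lengths sum to at most $A$.

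*Deterministic estimate.* On a sub-block, apply (2) at the two ends of that interval and use the monotonicity of $x+g(\xi,x)$. The sub-block contributes at most $2^Jw+1$ in absolute value. Hence $|D(Q)|\le r_J$.

*A martingale.* We reveal the thresholds digit by digit. Let
$$P_{k,j}=\mathbb P(\xi_k<\{x_k\}\mid\mathbb F_j).$$
Then $P_{k,0}=\{x_k\}$, and $P_{k,j}\to\mathbf 1_{\xi_k<\{x_k\}}$ almost surely. For a dyadic interval $I$ of length $2^{-j}$, define the continuous periodic tent
$$\chi_I(x)=\mathrm{dist}(2^jx,\mathbb Z)\,\mathbf 1_{\{x\}\in I}.$$
By Lemma 1(c), $P_{k,j+1}$ equals $\min(2P_{k,j},1)$ if $c_{k,j}=0$, and $\max(2P_{k,j}-1,0)$ otherwise. Thus
$$P_{k,j+1}-P_{k,j}=(-1)^{c_{k,j}}\chi_{I_j(k)}(x_k).\tag{4}$$

*Levels $j<J$.* The pairs of Lemma 1(b) partition $Q$. Given $\mathbb F_j$, the sum of (4) over $Q$ is a sum of terms $\pm(\chi_I(x_k)-\chi_I(x_{k'}))$, one for each pair, with independent fair signs.

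Consider a block of length $2^{j+1}$ on which the $x_k$ span an interval $H$. It contains one pair for each $I$. Since $0\le\chi_I\le1/2$ and $\sum_I|\chi_I'|=2^j$ almost everywhere,
$$\sum_{\text{pairs}}\big(\chi_I(x_k)-\chi_I(x_{k'})\big)^2\le\frac12\sum_I\int_H|\chi_I'|=2^{j-1}|H|.$$
Over all of $Q$, the sum of squares at level $j$ is therefore at most $2^{j-1}A$. Successive conditioning and (3) give
$$\mathbb E\exp\Big(\gamma\sum_{k\in Q}(P_{k,J}-P_{k,0})\Big)\le e^{\gamma^22^JA/4}\le e^{\gamma^2r_J/4}.\tag{5}$$

*Levels $j\ge J$.* Let $\beta=e^\gamma-1$ and $\Pi_j=\prod_{k\in Q}(1+\beta P_{k,j})$. All factors are positive. By (4), the product of the two factors of a pair has conditional expectation at the next level equal to
$$(1+\beta P_{k,j})(1+\beta P_{k',j})-\beta^2\chi_I(x_k)\chi_I(x_{k'}).$$
This is at most its current value. A factor whose partner lies outside $Q$ keeps its conditional mean. Different pairs are conditionally independent, so $\Pi_j$ is a bounded supermartingale.

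Let $U$ be the number of $k\in Q$ with $0<P_{k,J}<1$. Letting $j\to\infty$ and applying (3) to $\Pi_J$, we obtain
$$\mathbb E\Big[\exp\Big(\gamma\sum_{k\in Q}(\mathbf 1_{\xi_k<\{x_k\}}-P_{k,J})\Big)\Bigm|\mathbb F_J\Big]\le e^{\gamma^2U/8}.\tag{6}$$
An index counted by $U$ satisfies $\{x_k\}\in I_J(k)$. In a sub-block the intervals $I_J(k)$ are distinct, and the values $\{x_k\}$ meet at most $2^Jw+2$ of them. Hence $U\le r_J$. Together, (5) and (6) give $\mathbb Ee^{\gamma D(Q)}\le e^{3\gamma^2r_J/8}$.

*Choice of $J$.* If $r(\ell)=\ell$, use $|g|\le1$, and use (6) with $J=0$ and $U\le\ell$. Otherwise $1<\sqrt{\ell/A}\le\ell$. Choose $J$ with $2^J=t\sqrt{\ell/A}$ and $1\le t<2$. Then $2^J\le\ell$ and $r_J=(t+2/t)\sqrt{\ell A}\le r(\ell)$. ∎

A floating-point accumulator changes binade at random times, so we must control all partial sums at once.

**Lemma 3.** Suppose that $x=(x_0,\dots,x_{N-1})$ satisfies $\|x\|\le A$, and let
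$$D^*=\max_{n\le N}\Big|\sum_{k<n}g(\xi_k,x_k)\Big|.$$
Then $D^*\le4+\frac72r(N)$. Moreover, for $0<\lambda<1$, with probability at least $1-\lambda$,
$$D^*\le4+33\sqrt{r(N)\ln(2/\lambda)}.$$

*Proof.* The binary expansion of $n$ splits $\{0,\dots,n-1\}$ into blocks of distinct, decreasing lengths. Call a block short if its length is less than $1/A$.

Suppose that short blocks occur, and let $\ell_0$ be the largest power of two below $1/A$. Their union lies in one block of length $2\ell_0$, so $\sum|x_k|\le2$ on this union. The integer $x_k+g(\xi_k,x_k)$ belongs to $\{-1,0,1\}$. It equals $1$ only if $\xi_k<1/\ell_0$, and $-1$ only if $\xi_k>1-1/\ell_0$. By Lemma 1(a), each case occurs at most twice. The short blocks thus contribute at most $4$ in absolute value.

Let $2^m\le N<2^{m+1}$. Lemma 2 applies to the other blocks, and $r(2^{m-i})\le2^{-i/2}r(N)$. Summing over $i\ge0$ proves the first bound.

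Fewer than $2^{i+1}$ blocks of length $2^{m-i}$ lie in $\{0,\dots,N-1\}$. By Chernoff's bound, each one that is not short satisfies
$$|D(Q)|\le\sqrt{2\,r(2^{m-i})\ln(2^{2i+3}/\lambda)}$$
except with probability $2^{-2i-2}\lambda$. The total failure probability is at most $\lambda$. The second bound follows from $\ln(2^{2i+3}/\lambda)\le(2i+3)\ln(2/\lambda)$ and $\sqrt2\sum_{i\ge0}2^{-i/4}\sqrt{2i+3}<33$. ∎

### C. Summation bound

**Theorem 1.** Let $\widehat s_0=s_0\in\mathcal F$, let $a_0,\dots,a_{N-1}$ be fixed reals, and set
$$s_{k+1}=s_k+a_k,\qquad \widehat s_{k+1}=\mathrm{fl}_{\xi_k}(\widehat s_k+a_k).$$
Assume that $|s_k|\le R$ for all $k$ and that $N\|a\|\le\kappa R$, where $R>0$ and $\kappa\ge1$. Assume also that the indices split into at most $\nu$ consecutive runs, on each of which the $a_k$ are all nonnegative or all nonpositive. Put $\mu=\min(N,\sqrt{\kappa/u})$. Under SR-dyadic, for $0<\lambda<1$,
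$$\max_k|\widehat s_k-s_k|\le\begin{cases}C\nu Ru\sqrt{\mu\ln(2/\lambda)}&\text{with probability at least }1-\lambda,\\ C\nu Ru\,\mu&\text{almost surely.}\end{cases}$$
Each bound is asserted when its value is at most $R$.

*Proof.* The binades meeting $[-2R,2R]$ have spacings $\epsilon_i=2^{-i}\epsilon_0$, $i\ge0$, with $Ru<\epsilon_0\le2Ru$. Each spacing occurs twice. Let $D_i^*$ be the quantity of Lemma 3 for $x_k=a_k/\epsilon_i$ and $A=2^i\kappa/(Nu)$. For this choice, $r(N)\le3\cdot2^{i/2}\mu$. Define
$$G=2\nu\sum_{i\ge0}\epsilon_i(2D_i^*+1).$$

The first part of Lemma 3 gives $G\le C\nu Ru\mu$. Apply the second part to $D_i^*$ with failure probability $2^{-i-1}\lambda$. Since $\sum_i2^{-3i/4}\sqrt{i+2}$ converges, $G\le C\nu Ru\sqrt{\mu\ln(2/\lambda)}$ with probability at least $1-\lambda$.

It remains to prove that $G\le R$ implies $|\widehat s_n-s_n|\le G$ for every $n$. Assume this inequality at all indices $k<n$. Then $z_k=\widehat s_k+a_k$ satisfies $|z_k|\le2R$ for $k<n$, and
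$$\widehat s_n-s_n=\sum_{k<n}\big(\mathrm{fl}_{\xi_k}(z_k)-z_k\big).$$

Consider the steps $k<n$ of one run with $a_k\ge0$. Along them, $\widehat s_k$ is nondecreasing. Steps with $z_k=0$ are exact. Group the others according to the half-open binade $[b,b')$ containing $z_k$.

Let $k_1$ and $k_2$ be the first and last steps of a group. For $k_1<k\le k_2$ we have $b\le\widehat s_k\le z_k$. We also have $z_k<b'$, because otherwise $z_{k_2}\ge b'$. The group is therefore an interval of indices, and (1) applies to all its steps except possibly the first. If the spacing is $\epsilon_i$, the total error of the group is at most $\epsilon_i+2\epsilon_iD_i^*$ in absolute value.

For a run with $a_k\le0$, use the binades $(b,b']$ and reverse the inequalities. Summing over binades and runs gives $|\widehat s_n-s_n|\le G$. ∎

**Remark 1.** These are the usual probabilistic and deterministic bounds with $N$ replaced by $\mu$, at the cost of a factor $\nu$. That factor cannot be dropped. Take $s_0=1$, $a_{2i}=-u/4$ and $a_{2i+1}=u/2$. Exactly one of $\xi_{2i},\xi_{2i+1}$ is below $1/2$, and in either case the accumulator returns to $1$ after the pair. For even $N$ the error is $Nu/8$. SR-dyadic lacks mean independence, so it should not replace SR-nearness in arbitrary code.

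### D. One-step method bound

In a differential equation, the increments depend on earlier roundings, which are correlated with later thresholds. Theorem 1 does not apply to such increments. We use monotonicity to enclose the computed solution between sums to which it does apply.

**Model 1.** Let $y:[0,T]\to\mathbb R^d$ be a $C^1$ solution of $y'=f(t,y)$. Put $h=T/N$ and $t_k=kh$. From a fixed $\widehat y_0\in\mathcal F^d$, compute componentwise
$$\widehat y_{k+1}=\mathrm{fl}_{\xi_k}(\widehat y_k+\widehat a_k).$$
We assume the following, with constants $R>0$, $\kappa,\Lambda,\tau\ge0$ and $0<\rho\le1$.

- **(H1)** $|y|\le R$ and $T|y'|\le\kappa R$. For each component $i$, the interval $[0,T]$ splits into at most $\nu$ intervals on which $y_i'$ is monotone.
- **(H2)** $|\widehat y_0-y(0)|\le\tau R$. Whenever $|\widehat y_k-y(t_k)|\le\rho R$,
$$\big|\widehat a_k-\big(y(t_{k+1})-y(t_k)\big)\big|\le\frac{\tau R+\Lambda|\widehat y_k-y(t_k)|}{N}.$$

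The computed increments $\widehat a_k$ are otherwise arbitrary. In particular, they may be evaluated with any rounding mode.

Hypothesis (H1) holds when $f$ is analytic near the graph of $y$, since each $y_i''$ then vanishes identically or has finitely many zeros. Hypothesis (H2) is the usual consistency and Lipschitz condition. Consider a method of order $q$ with a Lipschitz increment function, such as an explicit Runge–Kutta method on a smooth problem. If the increment is evaluated with error $O(hu)$ and the initial value with error $O(u)$, then (H2) holds with $\tau=O(h^q+u)$.

**Theorem 2.** There is a constant $C_*$, depending only on $\kappa,\nu,\Lambda$, with the following property. In Model 1 under SR-dyadic, for every $N\ge1$ and $0<\lambda<1$, with probability at least $1-\lambda$,
$$\max_k\frac{|\widehat y_k-y(t_k)|}{R}\le C_*\Big(\tau+\min\big(\sqrt N\,u,\ u^{3/4}\big)\sqrt{\ln(4d/\lambda)}\Big).\tag{7}$$
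Almost surely, the left side is at most $C_*\big(\tau+\min(Nu,\sqrt u)\big)$. Each bound is asserted when its value is at most $\rho$.

*Proof.* Write the bound to be proved as $C_*(\tau+\eta)$. With $C$ from Theorem 1, put
$$m=2\nu+6\Lambda,\qquad \kappa'=2m(\kappa+1+\Lambda),\qquad C_1=4Cm\sqrt{\kappa'},$$
and take $C_*=2^{6\Lambda+1}\max(2,C_1)$.

Let $E=2R(2\tau+C_1\eta)$ and $E_k=2^{j(k)}E$, where $j(k)$ is the integer part of $6\Lambda k/N$. Then $E\le E_k\le C_*R(\tau+\eta)\le\rho R$, and
$$\frac\Lambda N\sum_{k<n}E_k\le E\int_0^{n/N}\Lambda\,2^{6\Lambda t}\,dt\le\frac{2E_n}{6\ln2}\le\frac{E_n}2.\tag{8}$$

For each component $i$, define the nonrandom increments
$$a^\pm_{k,i}=y_i(t_{k+1})-y_i(t_k)\pm\frac{\tau R+\Lambda E_k}{N}.$$
Let $s^\pm_{n,i}$ be their exact partial sums, starting from $\widehat y_{0,i}$. Let $\widehat s^{\,\pm}_{n,i}$ be the sums rounded with the same thresholds as $\widehat y$. By (8),
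$$|s^\pm_{n,i}-y_i(t_n)|\le2\tau R+E_n/2\le R.\tag{9}$$
In particular, $|s^\pm_{n,i}|\le2R$.

We check the remaining hypotheses of Theorem 1. The differences $y_i(t_{k+1})-y_i(t_k)$ are monotone over the steps contained in one interval of (H1), and there are at most $\nu-1$ other steps. The sequence $E_k$ changes at most $6\Lambda$ times. Hence each sequence $a^\pm_{\cdot,i}$ splits into at most $m$ monotone runs, and so into at most $2m$ runs of one sign. Moreover,
$$N\|a^\pm_{\cdot,i}\|\le4mN\max_k|a^\pm_{k,i}|\le4m(\kappa+1+\Lambda)R=\kappa'\cdot2R.$$

Apply Theorem 1 to these $2d$ sums, with failure probability $\lambda/(2d)$ each in the probabilistic case. Its size condition holds because $C_1R\eta\le E/2\le R$. With the required probability,
$$|\widehat s^{\,\pm}_{n,i}-s^\pm_{n,i}|\le C_1R\eta\quad\text{for all }n,i.\tag{10}$$

On this event, we prove by induction that
$$\widehat s^{\,-}_{n,i}\le\widehat y_{n,i}\le\widehat s^{\,+}_{n,i}\quad\text{for all }i.\tag{11}$$
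Equality holds at $n=0$. If (11) holds at $n$, then (9) and (10) give
$$|\widehat y_n-y(t_n)|\le E/2+E_n/2\le E_n\le\rho R.$$
By (H2), $a^-_{n,i}\le\widehat a_{n,i}\le a^+_{n,i}$. Since $\mathrm{fl}_{\xi_n}$ is nondecreasing, (11) holds at $n+1$. The error at every step is therefore at most $E_N\le C_*R(\tau+\eta)$. ∎

## V. Lower bound

### A. Summation with finitely many states

Yang, Grover and Kar [15] showed that distortion accumulates when partial sums are repeatedly compressed. Their bound, for Gaussian data, loses its force when the accumulated distortion far exceeds the variance of one summand, which is the situation here. Related memory bounds for mean estimation appear in [16]. We argue directly, by showing that the best estimate of a slightly modified sum never becomes more dispersed than its first term.

**Lemma 4.** Let $W\ge1$ be an integer and $\delta=1/(4W)$. Let $X_0,\dots,X_K$ be independent, with $X_0$ uniform on $[-\frac12,\frac12]$ and the others uniform on $[-\frac\delta2,\frac\delta2]$. Suppose that
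$$M_0=\psi_0(X_0),\qquad M_j=\psi_j(M_{j-1},X_j),$$
where the $\psi_j$ are measurable and take values in $\{1,\dots,W\}$. Then every real function $\psi$ satisfies
$$\big\|X_0+\dots+X_K-\psi(M_K)\big\|_{L^2}\ge\frac{\sqrt K}{38\,W}.$$

*Proof.* Call a state *heavy* at a given time if its probability is at least $\delta$. Let $H_j$ be the indicator that $M_{j-1}$ is heavy. Then $\mathbb P(H_j=0)\le W\delta=1/4$. Define
$$Y_j=X_0+\sum_{i=1}^jH_iX_i,\qquad \varphi(\alpha)=\tfrac12\alpha(1-\alpha).$$
We claim that, for every set $U$ of states,
$$\mathbb E[Y_j\mathbf 1_{M_j\in U}]\le\varphi\big(\mathbb P(M_j\in U)\big).\tag{12}$$

If $X$ is uniform on a centered interval of length $L$, its integral over an event of probability $\alpha$ is at most $L\varphi(\alpha)$, with equality for the upper tail. This proves (12) for $j=0$.

Assume (12) at $j-1$, and put
$$\pi_m=\mathbb P(M_{j-1}=m),\quad e_m=\mathbb E[Y_{j-1}\mathbf 1_{M_{j-1}=m}],\quad q_m=\mathbb P(\psi_j(m,X_j)\in U).$$
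The variable $X_j$ is independent of $(M_{j-1},Y_{j-1})$, and $\delta\le\pi_m$ for heavy states. Hence
$$\mathbb E[Y_j\mathbf 1_{M_j\in U}]\le\sum_mq_me_m+\sum_{m\text{ heavy}}\pi_m\delta\,\varphi(q_m)\le\sum_mq_me_m+\sum_m\pi_m^2\varphi(q_m).$$

Form a random set $U'$ by including each state $m$ independently with probability $q_m$. Its mass $\pi(U')$ has mean $\alpha=\mathbb P(M_j\in U)$ and variance $2\sum_m\pi_m^2\varphi(q_m)$. Averaging the induction hypothesis over $U'$ gives
$$\sum_mq_me_m\le\mathbb E\,\varphi(\pi(U'))=\varphi(\alpha)-\sum_m\pi_m^2\varphi(q_m).$$
The last two displays prove (12).

Let $Z=\mathbb E[Y_K\mid M_K]$. For real $x$, apply (12) to the event $Z>x$, whose probability we call $\alpha$:
$$\mathbb E(Z-x)_+\le\varphi(\alpha)-x\alpha=\mathbb E\big[(X_0-x)\mathbf 1_{X_0>1/2-\alpha}\big]\le\mathbb E(X_0-x)_+.$$
Both $Z$ and $X_0$ have mean zero, so also $\mathbb E(x-Z)_+\le\mathbb E(x-X_0)_+$. Integrating the first inequality over $x>0$ and the second over $x<0$ yields $\mathbb EZ^2\le\mathbb EX_0^2$.

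Put $\sigma^2=\delta^2/12$. The terms of $Y_K$ are orthogonal, so
$$\mathbb E(Y_K-\psi(M_K))^2\ge\mathbb EY_K^2-\mathbb EZ^2\ge\tfrac34K\sigma^2.$$
The omitted terms $(1-H_j)X_j$ are also orthogonal, and their sum has second moment at most $\frac14K\sigma^2$. By the triangle inequality, the error is at least $\frac{\sqrt3-1}{2}\sigma\sqrt K\ge\sqrt K/(38W)$. ∎

### B. Integration bound

Let $\mathcal C$ be the class of nondecreasing 1-Lipschitz functions $f:[0,1]\to[0,\frac12]$. Consider $y'=f(t)$, $y(0)=1$, with $h=1/N$. These problems satisfy (H1) with $R=3/2$ and $\kappa=\nu=1$.

**Definition 2.** A *$W$-state scheme* starts from a state $m_0(\omega)\in\{1,\dots,W\}$, computes
$$m_{k+1}=\Psi_k\big(m_k,\ f|_{[t_k,t_{k+1}]},\ \omega\big)\in\{1,\dots,W\},$$
and returns a real number $\Psi(m_N,\omega)$. The maps are measurable, and $\omega$ is a random input whose law does not depend on $f$.

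Such a scheme has a clock, unlimited precision within a step, and free access to all its random numbers. Only the information about $f$ carried between steps is limited. Compensated summation is included if its correction term is counted in the state.

**Theorem 3.** Let $N\ge4$, and let $S(f)$ denote either $1+\int_0^1f$ or $1+h\sum_{k<N}f(t_k)$. For every $W$-state scheme, there is an $f\in\mathcal C$ such that
$$\big\|\Psi(m_N,\omega)-S(f)\big\|_{L^2}\ge\frac1{5000}\min\Big(\frac{\sqrt N}{W},\ W^{-3/4}\Big).$$

*Proof.* We use disjoint bumps with random heights, a device that goes back to Bakhvalov [17]. Let $L_0$ be the integer part of $N/4$. Let $L$ be the least integer not below $N/(8\sqrt W)$, and let $K$ be the integer part of $N/(4L)$.

If $L=1$, then $K=L_0\ge N/7$. Otherwise $L\le N/(4\sqrt W)$, so $K\ge\sqrt W/2$. In both cases,
$$K\ge\tfrac17\min(N,\sqrt W).$$

Take a first window of $2L_0$ steps, followed by $K$ windows of $2L$ steps. They fit within the $N$ steps. Let $b_j$, $0\le j\le K$, be the tent with slopes $\pm1$ supported on window $j$. Its integral and its rectangle sum have a common value $\beta_j$, where
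$$\beta_0=(L_0h)^2\in\big[\tfrac1{49},\tfrac1{16}\big],\qquad \beta_j=(Lh)^2\ge\tfrac1{64W}\quad(j\ge1).$$
With the variables of Lemma 4, chosen independently of $\omega$, define
$$f(t)=\frac t2+\sum_{j=0}^K\frac{\beta_0X_j}{\beta_j}\,b_j(t).$$
Every tent has a coefficient of modulus at most $1/2$. Thus $f$ has slopes in $[0,1]$, with $f(0)=0$ and $f(1)=1/2$, so $f\in\mathcal C$. Moreover, $S(f)$ equals a constant plus $\beta_0\sum_jX_j$.

Fix $\omega$. On window $j$, the function $f$ depends only on $X_j$, and after the last window it is nonrandom. The states at the ends of the windows therefore satisfy the hypotheses of Lemma 4. The root-mean-square error over the $X_j$ is at least $\beta_0\sqrt K/(38W)$.

Average the squared inequality over $\omega$ and apply Fubini's theorem. Since $49\cdot38\sqrt7<5000$, some realization of $f$ satisfies the claim. ∎

### C. Comparison of rounding modes

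**Corollary 1.** Let $p\ge11$ and $N\ge4$. Apply Euler's method to the problems of Section V-B, with the increments $hf(t_k)$ supplied exactly. The worst root-mean-square error over $\mathcal C$, measured against the exact rectangle sum, satisfies the following bounds.

| Method | Worst error |
|---|---|
| RN | $\ge\frac14\min(Nu,1)$ |
| SR-up-or-down | $\ge\frac14Nu$ |
| SR-nearness | $\ge\frac12\min(\sqrt Nu,\ u^{1/2})$ |
| SR-dyadic, which uses at most $1/u$ states | $\le C\min(\sqrt Nu,\ u^{3/4})$ |
| Any scheme with $1/u$ states | $\ge\frac1{5000}\min(\sqrt Nu,\ u^{3/4})$ |

*Proof.* For the first two rows, take $f=\min(Nu,1)/4$. The increment is at most $u/4$. RN never moves, while SR-up-or-down moves by at least $u/2$ per step on average.

For SR-nearness, take $f=\min(Nu,1)/2$, so that the increment $a$ is at most $u/2$. The errors are orthogonal, and each has variance at least $a(u-a)\ge au/2$. The total variance is at least $\min(Nu^2,u)/4$.

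For SR-dyadic, apply Lemma 3 with $x_k=hf(t_k)/u$ and $A=1/(Nu)$. It gives $uD^*\le4u+\frac{21}2\sqrt u<\frac12$. By induction with (1), the accumulator stays in $[1,2)$ and its error equals $u\sum g(\xi_k,x_k)$. This interval contains $1/u$ floating-point numbers. Integrating the tail bound of Lemma 3 gives the fourth row.

The last row is Theorem 3. ∎

**Remark 2.** The constant is small when $N$ is a power of two. Lemma 2 then applies to the whole sum with $A=1/(2Nu)$. It gives $\mathbb ED^2\le\frac34r(N)$, and hence a root-mean-square error of at most $1.3\,u^{3/4}$. In binary32, this is below $8.4\times10^{-6}$ for every such $N$ and every $f\in\mathcal C$. The corresponding error of SR-nearness exceeds $1.7\times10^{-4}$ for $f=1/2$ and every $N\ge2^{23}$.

**Remark 3.** Tuning the step of Euler's method does not close the gap. For $f(t)=t/2$, the truncation error is $h/4$, and SR-nearness is unbiased for the rectangle sum. Together with Corollary 1, this shows that its worst total error on $\mathcal C$ is at least $u^{2/3}/4$ for every $N\ge4$. With SR-dyadic, the total error is $O(u^{3/4})$ for all $h\le u^{3/4}$.

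## VI. Conclusion

With $1/u$ states, the optimal worst-case round-off error for integrating monotone Lipschitz functions has order $\min(\sqrt Nu,u^{3/4})$. SR-dyadic attains it and SR-nearness does not. For very small steps, and up to an additive constant, the former keeps three quarters of the significant bits, while the latter may keep only half. The same upper bound holds in probability for nonlinear systems under (H1) and (H2).

Three limitations remain. The constant in Theorem 2 is exponential in $\Lambda$, so the theorem gives no useful information on stiff problems. The lower bound does not exclude better rates for individual equations or smoother classes. Finally, the proofs assume truly random bits $B$ and exact comparison with the threshold, and neither bound counts the memory of the shared generator. Short thresholds and pseudorandom bits need a separate analysis.
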